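\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{Auditing $f$-Differential Privacy in One Run\\ with Exponential Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahloujifar, Melis and Chaudhuri audit $f$-differential privacy in one run through an inequality on the distribution of the number of correct guesses. For Gaussian noise, the resulting tail bound stays above a constant however many canaries are used. We prove a stronger inequality, which allows dependent canaries and replaces the worst-case privacy curve by the privacy losses realized in the run. We use it to prove a strong converse for DP-SGD: once the guessing rates lie beyond the privacy curve, their probability is exponentially small in the number $m$ of canaries. This holds with Poisson sampling and with arbitrary adaptive, interfering gradients, and for membership inference our threshold is exact. We also give explicit bounds. For membership inference on a single Gaussian release, they determine the worst-case tail up to a factor $(m+1)^2$. The exponential bounds use the fact that noise is added to a sum over records, and we show that they fail for adaptive Gaussian mechanisms with general queries.
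\end{abstract}

\section{Introduction}

A proof of differential privacy concerns an algorithm, and the code that implements the algorithm may be wrong. A privacy audit tests the code by attacking it. Early audits of DP-SGD \citep{abadi} train many models \citep{jagielski,nasr}. \citet{steinke} showed that one run is enough: insert $m$ random canaries, let an adversary guess them, and reject the privacy claim if too many guesses are correct. The power of this audit depends on the available tail bound for the number of correct guesses.

\citet{mmc} obtained such a bound from the whole $f$-DP curve. Suppose the canaries are uniform on $[k]^m$, the adversary makes at most $c'$ guesses, and $p_j$ is the probability that exactly $j$ are correct. With $\bar f=1-f$, their main theorem states that for every $S\subseteq[c']$,
\begin{equation}\label{eq:mmc}
\sum_{j\in S}\frac jm\,p_j\le \bar f\Big(\frac1{k-1}\sum_{j\in S}\frac{c'-j+1}{m}\,p_{j-1}\Big).
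\end{equation}
They observe a remaining gap between empirical and theoretical privacy, and ask for it to be closed.

If the count were concentrated near $c$, then \eqref{eq:mmc} would say roughly that $\frac cm\le\bar f\big(\frac{c'-c}{(k-1)m}\big)$. One would like every outcome beyond this curve to become very unlikely as $m$ grows. This does not follow from $f$-DP alone, because a private mechanism may have rare runs that expose many canaries together \citep{steinke,keinan}. We strengthen \eqref{eq:mmc} so that it charges for such runs only when they occur, and we prove the desired statement for the mechanisms audited by Mahloujifar et al.

\begin{itemize}
\item Theorem~\ref{thm:main} is an inequality for arbitrary mechanisms and for non-uniform, dependent canaries. Averaging it gives \eqref{eq:mmc}.
\item Theorem~\ref{thm:sgd} shows that for DP-SGD with any loss, data, canaries and dimension, and any $\eta>0$,
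\[
\frac cm\ge \bar f\Big(\frac{c'-c}{(k-1)m}\Big)+\eta\quad\Longrightarrow\quad \sum_{j\ge c}p_j\le e^{-\Omega(m)},
\]
where $f$ is the accountant's curve. It also locates the exact threshold for membership inference.
\item Theorems~\ref{thm:gauss} and~\ref{thm:explicit} give explicit exponential bounds. For a single Gaussian release and $k=2$ the exponent is optimal, and the gap in the idealized experiment of Mahloujifar et al.\ closes at rate $m^{-1/2}$.
\item Theorem~\ref{thm:lower} shows that the tail need not decay at all for an adaptive composition of Gaussian mechanisms whose queries are not sums.
\end{itemize}

Several earlier works approach the same gap. The tight audits of \citet{xiangbits} need independent guesses. \citet{andrew} and \citet{agrawal} use Gaussian models for the canary scores. The latter work, which is closest to ours in its aim, treats the scores as independent samples, and derives its model assuming that the other gradients are orthogonal to the canary. \citet{keinan} identify interference between canaries as a main obstacle for one-run audits. \citet[Theorem 1]{xiangtight} state that independent channels are the worst case among all $f$-DP mechanisms. This cannot hold in that generality: publishing the whole input with probability $\delta$ is $(0,\delta)$-DP and gives no errors with probability at least $\delta$, against $(\frac{1+\delta}2)^m$ for independent channels. Our results recover this principle at the level of exponents for one Gaussian release, and at the level of thresholds for DP-SGD. Non-uniform priors have been studied by \citet{swanberg} and \citet{cebere}.

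\paragraph{Technical overview:} The result for DP-SGD has three steps.
\begin{enumerate}
\item As in \citet{mmc} and \citet{hayes}, we pair a correct guess with the wrong guesses obtained by changing that canary. We keep the likelihood ratios of these pairs as random variables. A tail bound for the count then follows from a tail bound for an average of functions of these ratios.
\item This average is concentrated when the matrices of canary gradients have small operator norm. In general their squared norm can be of order $m$.
\item We force the norm down by comparing with a mechanism that has extra noise along the large singular directions. Comparison with an auxiliary channel is a standard route to converses in information theory \citep{ppv}. Here its cost is of the same order as the concentration it buys. However, each singular value is costly at only a few noise scales, and clipping bounds the sum of their squares. Hence every run has a scale at which the comparison is cheap.
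\end{enumerate}

Section~2 sets up the games and mechanisms. Section~3 states the results and proves the main inequality, and Section~4 compares the bounds numerically. The remaining proofs are in the appendix.

\section{Auditing $f$-differential privacy}

\paragraph{Notation} We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $N$ for a standard normal variable. For $\gamma\ge0$, let $H_\gamma(P\|Q)=\int(P-\gamma Q)_+$. A trade-off function is a convex, continuous, non-increasing $f\colon[0,1]\to[0,1]$ with $f(x)\le1-x$. We set $\bar f=1-f$, and $\bar f(x)=1$ for $x>1$.

\begin{definition}[\citealp{dong}]
A mechanism $M\colon[k]^m\to\Theta$ is $f$-DP if $\Pr[M(u)\in E]\le\bar f(\Pr[M(u')\in E])$ for all events $E$ and all $u,u'$ that differ in one coordinate.
\end{definition}

Put $\delta_f(\gamma)=\sup_{x\ge0}(\bar f(x)-\gamma x)$. The definition and the concavity of $\bar f$ give
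\begin{equation}\label{eq:dual}
H_\gamma(M(u)\|M(u'))\le\delta_f(\gamma),\qquad \bar f(x)=\inf_{\gamma\ge0}\big(\gamma x+\delta_f(\gamma)\big).
\end{equation}
The Gaussian curve $f_\mu$ is given by $\bar f_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$.

\subsection{Guessing games}

Let $k\ge2$. We draw $u\in[k]^m$ and run $M$ once. An adversary sees the output and returns $v\in([k]\cup\{\bot\})^m$, where $\bot$ is an abstention. Let $C$ and $W$ be the numbers of correct and wrong guesses, and let $p_j=\Pr[C=j]$. The input $u$ is uniform, except in Definition~\ref{def:realized}, Theorem~\ref{thm:main} and Corollary~\ref{cor:tail}. Whenever $c$ and $c'$ appear, they are integers with $1\le c\le c'\le m$, and the adversary always satisfies $C+W\le c'$.

\subsection{Noisy sums}

\begin{definition}
A \emph{noisy sum} with parameters $(T,q,\sigma)$ outputs $y=(y_1,\dots,y_T)$, where
\[
y_t=h_t+\sum_{i=1}^m B_{i,t}\,g_{i,t}(u_i)+Z_t\in\R^d .
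\]
The variables $B_{i,t}\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\cN(0,I_d)$ are independent of each other and of $u$. The vectors $h_t$ and $g_{i,t}(a)$ are arbitrary measurable functions of $y_{<t}$ and of independent auxiliary coins, subject to $\|g_{i,t}(a)\|\le1/\sigma$. In the \emph{membership game}, the alphabet is $\{0,1\}$ and $g_{i,t}(0)=0$.
\end{definition}

After rescaling, DP-SGD with sampling rate $q$ and noise multiplier $\sigma$ is a noisy sum, with $h_t$ the contribution of the ordinary training data. Post-processing, such as releasing only the last model, can be left to the adversary. In proofs of upper bounds we condition on the auxiliary coins and on the adversary's coins, and subtract $h_t$. So we may assume that $h_t=0$ and that $v$ is a function of $y$.

We next recall how an accountant bounds such a mechanism \citep{zhu}. Let $\cN_g=(1-q)\cN(0,I)+q\cN(g,I)$. For each ordered pair $a\ne b$, fix distributions $P_{ab},Q_{ab}$ such that
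\begin{equation}\label{eq:dom}
H_\gamma(\cN_{g(a)}\|\cN_{g(b)})\le H_\gamma(P_{ab}\|Q_{ab})
\end{equation}
for all $\gamma\ge0$ and all admissible $g(a),g(b)$ in any dimension. In the membership game we always take the standard pairs
\[
P_{10}=Q_{01}=(1-q)\cN(0,1)+q\cN(1/\sigma,1),\qquad Q_{10}=P_{01}=\cN(0,1).
\]
Define
\[
\delta_*(\gamma)=\frac1{k(k-1)}\sum_{a\ne b}H_\gamma\big(P_{ab}^{\otimes T}\|Q_{ab}^{\otimes T}\big),\qquad
\bar f_*(x)=\inf_{\gamma\ge0}\big(\gamma x+\delta_*(\gamma)\big).
\]
The accountant's curve $f$ is obtained with the maximum over $a\neq b$ in place of the average, so $\bar f_*\le\bar f$.

\section{Implications of $f$-DP for guessing games}

Our main inequality involves the following random version of $\delta_f$.

\begin{definition}[Realized privacy profile]\label{def:realized}
Let $\pi_i(a)=\Pr[u_i=a\mid u_{-i}]<1$. For each $i$, fix a part $R_i$ of the coins of $M$, possibly empty. Let $P_u(\cdot\mid R_i)$ be the conditional density of the output $y$, and let $u^{i\to b}$ be $u$ with its $i$th coordinate set to $b$. Put
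\[
L_{i,b}=\log\frac{P_u(y\mid R_i)}{P_{u^{i\to b}}(y\mid R_i)},\qquad
D_{\gamma,i}=\sum_{b\ne u_i}\frac{\pi_i(b)}{1-\pi_i(u_i)}\big(1-\gamma e^{-L_{i,b}}\big)_+ ,
\]
and $D_\gamma=\frac1m\sum_iD_{\gamma,i}\in[0,1]$.
\end{definition}

\begin{theorem}[Main inequality]\label{thm:main}
Let $u$ have any distribution with $\pi_i(a)/(1-\pi_i(a))\le\omega$ almost surely, for all $i$ and $a$. For every mechanism, adversary, $\gamma\ge0$ and $j\in[m]$,
\begin{equation}\label{eq:main}
\frac jm\,p_j\le\frac{\gamma\omega}m\,\E\big[W\,\I(C=j-1)\big]+\E\big[D_\gamma\,\I(C=j)\big].
\end{equation}
In particular, if $M$ is $f$-DP, then for every $S\subseteq[m]$,
\begin{equation}\label{eq:avg}
\sum_{j\in S}\frac jm\,p_j\le\bar f\Big(\frac\omega m\,\E\big[W\,\I(C+1\in S)\big]\Big).
\end{equation}
\end{theorem}

Uniform canaries have $\omega=1/(k-1)$, so \eqref{eq:avg} and $W\le c'-C$ give \eqref{eq:mmc}. Passing from \eqref{eq:main} to \eqref{eq:avg} charges the whole mean of $D_\gamma$ to the event $C\in S$, however rare that event is. The next corollary avoids this loss.

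\begin{corollary}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, let $\beta=\gamma\omega$, $\Delta\ge0$ and $\zeta>0$. If $\frac cm-\beta\frac{c'-c}m\ge\Delta+\zeta$, then
\[
\Pr[C\ge c]\le\exp\Big(-\frac{\zeta^2m}{4(1+\beta)^2}\Big)+\frac2\zeta\Pr[D_\gamma>\Delta].
\]
\end{corollary}

Applying the corollary to noisier versions of a given mechanism yields our principal tail bound.

\begin{theorem}[Strong converse for DP-SGD]\label{thm:sgd}
Fix $k,T,q,\sigma$ and the pairs in \eqref{eq:dom}.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $\kappa>0$ such that, for all $m$ and $d$, every noisy sum and every adversary,
\[
\frac cm\ge\bar f_*\Big(\frac{c'-c}{(k-1)m}\Big)+\eta\quad\Longrightarrow\quad\Pr[C\ge c]\le\kappa^{-1}e^{-\kappa m}.
\]
\item[(b)] In the membership game, suppose that $m\to\infty$, $c/m\to x$ and $c'/m\to r>0$, with $x<\bar f_*(r-x)$. Then there are noisy sums and adversaries with $\Pr[C\ge c]\to1$.
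\end{enumerate}
\end{theorem}

\subsection{Explicitly bounding the tail}

The constant $\kappa$ in our proof is too small for numerical use, so we give separate bounds for that purpose. The first treats one Gaussian release with arbitrary canary vectors. Let $\cR$ be the compact convex set of probability vectors $r=(r_+,r_-,r_\bot)$ with $r_+\le\bar f_\mu\big(r_-/(k-1)\big)$.

\begin{theorem}[Optimal exponent for the Gaussian mechanism]\label{thm:gauss}
Let $M(u)=\sum_ig_i(u_i)+Z$, where $Z\sim\cN(0,I_d)$ and $\|g_i(a)-g_i(b)\|\le\mu$ for all $i,a,b$. For every adversary and all $w=(w_+,w_-,w_\bot)\ge0$,
\begin{equation}\label{eq:tensor}
\E\big[w_+^{C}\,w_-^{W}\,w_\bot^{m-C-W}\big]\le\Big(\max_{r\in\cR}\langle w,r\rangle\Big)^m ,
\end{equation}
where $0^0=1$. Consequently, with $x=\frac1m(c,\,c'-c,\,m-c')$ and $I_*=\min_{r\in\cR}\mathrm{KL}(x\|r)$,
\[
\Pr[C\ge c]\le e^{-mI_*}.
\]
For $k=2$, some such mechanism and adversary have $\Pr[C\ge c]\ge(m+1)^{-2}e^{-mI_*}$.
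\end{theorem}

For adaptive mechanisms we bound $\Xi=\E[(1+s)^C(1-s\gamma)^W]$, where $s>0$ and $0<s\gamma<1$. Markov's inequality then gives
\begin{equation}\label{eq:markov}
\Pr[C\ge c]\le \Xi\cdot(1+s)^{-c}(1-s\gamma)^{-(c'-c)} .
\end{equation}

\begin{theorem}[Explicit bounds for DP-SGD]\label{thm:explicit}
Consider the membership game for any noisy sum.
\begin{enumerate}
\item[(a)] If the adversary only guesses $1$ or abstains, then for every integer $n\ge2$,
\[
\Xi\le\Big(1+\frac s2\cdot\frac{(n-1)^{n-1}}{n^n\gamma^{n-1}}\,A_n^T\Big)^m,\qquad
A_n=\sum_{j=0}^n\binom nj(1-q)^{n-j}q^je^{j(j-1)/(2\sigma^2)} .
\]
\item[(b)] If $q=1$ and $\mu=\sqrt T/\sigma$, then for every adversary and every $\lambda>0$,
\[
\Xi\le\exp\big(m\,\E(\lambda\mu N+\chi)_+\big),\qquad
\chi=\frac{\lambda(1+\lambda)\mu^2}2+(1+\lambda)\log\frac{1+s}{1+\lambda}+\lambda\log\frac\lambda{s\gamma}.
\]
\end{enumerate}
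\end{theorem}

In (a), $A_n^T$ is the quantity computed by the moments accountant \citep{abadi}. The factor multiplying $s/2$ is the value of $\delta$ that it certifies at $\epsilon=\log\gamma$ \citep{cks}. Thus an accounting computation for one record controls an exponential moment of all $m$ guesses.

\subsection{The role of the sum}

The following standard construction, a variant of examples in \citet{steinke} and \citet{keinan}, limits every analysis that uses only $f$-DP.

\begin{proposition}\label{prop:mix}
Let $k=2$, let $f$ be symmetric ($f=f^{-1}$), and let $c\ge c'/2$. If $\rho\in(0,1]$ and $\rho c/m\le\bar f(\rho(c'-c)/m)$, then some $f$-DP mechanism and adversary have $\Pr[C\ge c]\ge\rho/2$.
\end{proposition}

For Gaussian noise, $\bar f$ has infinite slope at $0$. So for fixed ratios $c/m<c'/m$, the hypothesis holds with some $\rho>0$ that does not depend on $m$. One might hope that using only Gaussian noise excludes this behavior. It does not.

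\begin{theorem}\label{thm:lower}
Let $k=2$, $\mu>0$ and $\frac12<x<1$. There is $\rho>0$ such that for all large $m$ the following exists: an adaptive composition of $O(\log m)$ Gaussian mechanisms, which is $f_\mu$-DP by the composition theorem, and an adversary with $\Pr[C\ge xm]\ge\rho$.
\end{theorem}

\subsection{Proof of the main inequality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the adversary's coins. Fix $i$, and fix values of $u_{-i}$, $R_i$ and $y$ for which $v_i=a\ne\bot$ and exactly $j-1$ of the other guesses are correct. Write $P_b=P_{u^{i\to b}}(y\mid R_i)$. For each $b\ne a$ we have $P_a\le\gamma P_b+(P_a-\gamma P_b)_+$. Multiplying by $\pi_i(a)\pi_i(b)/(1-\pi_i(a))$ and summing over $b\ne a$ gives
\[
\pi_i(a)P_a\le\gamma\omega\sum_{b\ne a}\pi_i(b)P_b+\pi_i(a)P_a\,D_{\gamma,i},
\]
where $D_{\gamma,i}$ is evaluated at $u_i=a$. Integrate over these values of $(u_{-i},R_i,y)$. Since $R_i$ is independent of $u$,
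\[
\Pr[C=j,\ v_i=u_i]\le\gamma\omega\Pr\big[C=j-1,\ v_i\notin\{u_i,\bot\}\big]+\E[D_{\gamma,i}\,\I(C=j)].
\]
Averaging over $i$ proves \eqref{eq:main}.

Now let every $R_i$ be empty. Then $\E[(1-\gamma e^{-L_{i,b}})_+\mid u]=H_\gamma(P_u\|P_{u^{i\to b}})$, so $f$-DP gives $\E D_\gamma\le\delta_f(\gamma)$. Sum \eqref{eq:main} over $j\in S$ and minimize over $\gamma$ using \eqref{eq:dual}. This proves \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $s_l=\Pr[C\ge l]$ and $b=\Pr[D_\gamma>\Delta]$. For $1\le l\le c$, summing \eqref{eq:main} over $j\ge l$ and using $W\le c'-C$ gives
\[
\Big(\frac lm-\beta\frac{c'-l}m-\Delta\Big)s_l\le\beta(s_{l-1}-s_l)+b .
\]
Let $n=\lfloor\zeta m/(2+2\beta)\rfloor$. For $c-n\le l\le c$ the coefficient on the left is at least $\zeta/2$, which also forces $l\ge1$. For these $n+1$ values of $l$,
\[
s_l-\frac{2b}\zeta\le\frac\beta{\beta+\zeta/2}\Big(s_{l-1}-\frac{2b}\zeta\Big).
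\]
Since $\zeta\le1$, the ratio is at most $e^{-\zeta/(2+2\beta)}$. Iterating proves the claim.
\end{proof}

\section{Numerical comparison}

We use the idealized setting of \citet{mmc}: $k=2$, orthogonal canaries, and a Gaussian mechanism with true parameter $\mu=1$. We take $m=10^5$ and significance level $0.05$. The first row below uses the counts reported in their paper. The second uses the expected count without abstention. All entries are evaluations of the formulas above; we ran no training experiments.

\begin{center}
\begin{tabular}{rrccc}
\toprule
&& No tail bound from $f_\mu$-DP & Theorem~\ref{thm:explicit}(b) & Theorem~\ref{thm:gauss}\\
$c'$ & $c$ & alone can reject & rejects & rejects\\
\midrule
$1{,}500$ & $1{,}429$ & $\mu=0.83$ & $\mu=0.90$ & $\mu=0.91$\\
$100{,}000$ & $69{,}146$ & $\mu=0.40$ & $\mu=0.84$ & $\mu=0.97$\\
\bottomrule
\end{tabular}
\end{center}

The third column is Proposition~\ref{prop:mix} with $\rho=0.11$. It applies to \eqref{eq:mmc} and to any other bound valid for all $f_\mu$-DP mechanisms, and it is unchanged when $m,c',c$ are scaled up together. The fourth column uses $(s,s\gamma,\lambda)=(0.02,0.225,0.015)$ and $(0.0093,0.011,0.005)$, for which \eqref{eq:markov} is below $e^{-3.2}$ and $e^{-4.2}$. The first entry of the last column uses \eqref{eq:tensor} with $w=(1+s,1-s\gamma,1)$, which gives $\Xi\le(1+s\delta_{f_\mu}(\gamma))^m$. At $s=0.02$ and $\gamma=11.2$, the tail is below $e^{-3.4}$.

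For the remaining entry, every $r\in\cR$ has $r_+\le\bar f_\mu(1-r_+)$, that is, $r_+\le\Phi(\mu/2)$. By Pinsker's inequality, $I_*\ge2(c/m-\Phi(\mu/2))_+^2$, and the tail is below $e^{-5}$. The same estimate shows that under any interference, with probability at least $1-\tau$,
\[
\Phi(\mu/2)\ge\frac Cm-\sqrt{\frac{\log(1/\tau)}{2m}} .
\]
In the idealized setting without abstention, $C$ is binomial with success probability $\Phi(\mu/2)$. This confidence bound therefore converges to the true $\mu$ at rate $m^{-1/2}$.

\section{Conclusions and limitations}

We strengthened the inequality of \citet{mmc} and showed that, for DP-SGD, the privacy curve of one canary constrains $m$ interfering canaries except with exponentially small probability.

Theorem~\ref{thm:main} holds for every mechanism, but the exponential tails concern noisy sums. A rejection based on them shows that the implementation is not a noisy sum with the claimed parameters, which is the premise of the accountant's proof. It does not by itself exclude that the implementation is $f$-DP for some other reason. Proposition~\ref{prop:mix} and Theorem~\ref{thm:lower} show that some such restriction is unavoidable.

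Our proof of Theorem~\ref{thm:sgd} gives a constant $\kappa$ that is exponentially small in $kT^2/(\sigma\eta)^2$. Theorem~\ref{thm:explicit} has usable constants but does not reach the exact threshold. We do not know whether an exponent of order $\eta^2$ holds at the exact threshold for adaptive mechanisms.

\appendix
\section{Proofs}

We use three standard inequalities. A variable $X\in[0,1]$ satisfies $\E e^{s(X-\E X)}\le e^{s^2/8}$ (Hoeffding's lemma). If $Z\sim\cN(0,I_d)$ and $\Psi$ is $L$-Lipschitz, then $\E e^{s(\Psi(Z)-\E\Psi(Z))}\le e^{s^2L^2/2}$ (Gaussian concentration), and
\begin{equation}\label{eq:infconv}
\E\exp\Big(\inf_z\big[\Psi(z)+\tfrac12\|Z-z\|^2\big]\Big)\le\exp\big(\E\Psi(Z)\big).
\end{equation}
The last inequality is the dual form of Talagrand's transportation inequality \citep{bg}.

\subsection{Proof of Theorem~\ref{thm:sgd}}

Let $G_t$ be the $d\times km$ matrix with columns $g_{i,t}(a)$. Let $R_i$ consist of the sampling coins $B_{j,t}$ with $j\ne i$.

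\begin{lemma}\label{lem:conc}
Suppose that $\Lambda\ge1$ and that $\|G_t\|_{\mathrm{op}}^2\le\Lambda$ for all $t$ and all histories. Then for all $\gamma\ge0$ and $\zeta>0$,
\[
\Pr[D_\gamma>\delta_*(\gamma)+\zeta]\le\exp\Big(-\frac{\zeta^2m}{5T\Lambda}\Big).
\]
\end{lemma}

\begin{proof}
Subtracting the other canaries from $y_t$ leaves $r_{i,t}=Z_t+B_{i,t}g_{i,t}(u_i)$. The log-density of $\cN_g$ with respect to $\cN(0,I)$ is
\[
\ell(g,r)=\log\big(1-q+qe^{\langle g,r\rangle-\|g\|^2/2}\big),
\]
which is $1$-Lipschitz in $\langle g,r\rangle$. By the chain rule for densities, $L_{i,b}=L_{i,b,T}$, where
\[
L_{i,b,t}=\sum_{t'\le t}\big[\ell(g_{i,t'}(u_i),r_{i,t'})-\ell(g_{i,t'}(b),r_{i,t'})\big].
\]
Define
\[
V_t^{ab}(L)=H_{\gamma e^{-L}}\big(P_{ab}^{\otimes(T-t)}\|Q_{ab}^{\otimes(T-t)}\big)=\E\big(1-\gamma e^{-L-L'}\big)_+,
\]
where $L'$ is the log-likelihood ratio of this product pair under its first member, and $L'=0$ when $t=T$. These functions are $1$-Lipschitz with values in $[0,1]$. Put
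\[
X_t=\sum_{i=1}^m\frac1{k-1}\sum_{b\ne u_i}V_t^{u_ib}(L_{i,b,t}).
\]
Then $X_T=mD_\gamma$. Also, $X_0$ is a sum of $m$ independent $[0,1]$-valued variables, each of mean $\delta_*(\gamma)$.

Condition on $\cF_{t-1}=\sigma(u,B_{\cdot,<t},Z_{<t})$. Then $G_t$ is fixed, and $r_{i,t}\sim\cN_{g_{i,t}(a)}$ with $a=u_i$. Writing $L=L_{i,b,t-1}$ and using \eqref{eq:dom},
\begin{align*}
\E\big[V_t^{ab}(L_{i,b,t})\mid\cF_{t-1}\big]
&=\E_{L'}H_{\gamma e^{-L-L'}}\big(\cN_{g_{i,t}(a)}\|\cN_{g_{i,t}(b)}\big)\\
&\le\E_{L'}H_{\gamma e^{-L-L'}}(P_{ab}\|Q_{ab})=V_{t-1}^{ab}(L).
\end{align*}
Hence $\E[X_t\mid\cF_{t-1}]\le X_{t-1}$.

With the coins $B_{\cdot,t}$ fixed as well, adding $z$ to $Z_t$ changes $X_t$ by at most
\[
\sum_i\Big(|\langle g_{i,t}(u_i),z\rangle|+\frac1{k-1}\sum_{b\ne u_i}|\langle g_{i,t}(b),z\rangle|\Big)\le\sqrt{2m}\,\|G_t^\top z\|\le\sqrt{2m\Lambda}\,\|z\|.
\]
The average of $X_t$ over $Z_t$ is a sum of $m$ terms in $[0,1]$, of which the $i$th depends only on $B_{i,t}$. Gaussian concentration and Hoeffding's lemma therefore give, for $s\ge0$,
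\[
\E[e^{s(X_t-X_{t-1})}\mid\cF_{t-1}]\le e^{s^2m(\Lambda+1/8)}.
\]
Including $X_0$, we get $\E e^{s(X_T-m\delta_*(\gamma))}\le e^{5s^2mT\Lambda/4}$. The Chernoff bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
We may assume $\eta\le1$. Put $\zeta=\eta/4$. The function $\delta_*$ is continuous and non-increasing. Choose $\gamma_0$ with $\delta_*(\gamma_0)\le\inf\delta_*+2\zeta$. Restricting the infimum that defines $\bar f_*$ to $[0,\gamma_0]$ raises it by at most $2\zeta$. So some $\gamma\le\gamma_0$ satisfies
\[
\frac cm-\frac\gamma{k-1}\cdot\frac{c'-c}m\ge\delta_*(\gamma)+2\zeta .
\]
Let $A$ be the event $C\ge c$, and set
\[
J=\Big\lceil\frac{20kT^2}{\sigma^2\zeta^2}\Big\rceil,\qquad\Lambda_j=2^j(1+\gamma_0)^2,\qquad E_j=\frac{\zeta^2m}{5T\Lambda_j}\qquad(j\in[J]).
\]

\emph{Step 1: auxiliary mechanisms.} Let $\mathbb P$ be the law of $(u,B,y)$. Let $\mathbb P_j$ be its law when the noise in round $t$ has conditional covariance $\Sigma_t=I+G_tG_t^\top/\Lambda_j$, with the same functions $g_{i,t}$ and the same adversary. Put $\tilde y_t=\Sigma_t^{-1/2}y_t$. One can recover $y_{\le t}$ from $\tilde y_{\le t}$ recursively. Thus, under $\mathbb P_j$, the sequence $\tilde y$ is a noisy sum with matrices $\Sigma_t^{-1/2}G_t$. Its columns are admissible because $\Sigma_t^{-1/2}$ is a linear contraction. Its squared singular values are $\lambda/(1+\lambda/\Lambda_j)\le\Lambda_j$, where $\lambda$ ranges over the eigenvalues of $G_tG_t^\top$. Lemma~\ref{lem:conc} and Corollary~\ref{cor:tail}, with $\Delta=\delta_*(\gamma)+\zeta$, give
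\begin{equation}\label{eq:aux}
\mathbb P_j(A)\le(3/\zeta)\,e^{-E_j}.
\end{equation}

\emph{Step 2: the cost of changing measure.} Let $\rho_j=d\mathbb P/d\mathbb P_j$. It is the product over $t$ of the ratios of the $\cN(0,I)$ and $\cN(0,\Sigma_t)$ densities, evaluated at the noise of round $t$. Under $\mathbb P$, given the past, the eigendirections contribute independent factors. With $x=\lambda/\Lambda_j$, such a factor has mean
\[
\E\Big[\sqrt{1+x}\,\exp\Big(-\frac{xN^2}{2(1+x)}\Big)\Big]=\frac{1+x}{\sqrt{1+2x}}=:e^{\psi(x)} .
\]
Let $K_j=\sum_t\sum_\lambda\psi(\lambda/\Lambda_j)$. Since $G_t$ is determined by the past, successive conditioning gives $\E_{\mathbb P}[\rho_je^{-K_j}]=1$. Let $A_j=A\cap\{K_j\le E_j/2\}$. By Cauchy--Schwarz and \eqref{eq:aux},
\begin{equation}\label{eq:cs}
\mathbb P(A_j)^2\le\E_{\mathbb P}[\I(A_j)/\rho_j]\;\E_{\mathbb P}[\I(A_j)\rho_j]\le\mathbb P_j(A)\,e^{E_j/2}\le(3/\zeta)\,e^{-E_j/2}.
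\end{equation}

\emph{Step 3: every run has a cheap scale.} We have $\psi(0)=0$ and $\psi'(x)=x/((1+x)(1+2x))\ge0$. Hence $\psi(x)/x\le2\int_x^{2x}\psi(z)z^{-2}dz$. For $\lambda>0$, the intervals $(\lambda/\Lambda_j,2\lambda/\Lambda_j)$ are disjoint, so integration by parts gives
\[
\sum_j\Lambda_j\psi(\lambda/\Lambda_j)\le2\lambda\int_0^\infty\frac{\psi(z)}{z^2}\,dz=2\lambda\int_0^\infty\frac{dz}{(1+z)(1+2z)}=2\lambda\log2\le2\lambda .
\]
Each $G_tG_t^\top$ has trace at most $km/\sigma^2$. Therefore, on every run,
\[
\sum_{j=1}^J\Lambda_jK_j\le\frac{2kmT}{\sigma^2}\le J\,\frac{\zeta^2m}{10T}=\sum_{j=1}^J\Lambda_j\frac{E_j}2 .
\]
Some $j$ thus has $K_j\le E_j/2$, which means that $A=\bigcup_jA_j$. By \eqref{eq:cs},
\[
\mathbb P(A)\le J\sqrt{3/\zeta}\;\exp\Big(-\frac{\zeta^2m}{20\,T\,2^J(1+\gamma_0)^2}\Big).
\]
The constants $J,\zeta,\gamma_0$ depend only on $\eta$ and the fixed parameters.
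\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
Take $d=m$ and $g_{i,t}(1)=e_i/\sigma$. The coordinates of the transcript are then independent experiments, with densities $P=P_{10}^{\otimes T}$ when $u_i=1$ and $Q=Q_{10}^{\otimes T}$ when $u_i=0$. Guess the likelier value when $\max(P,Q)/\min(P,Q)$ exceeds $\gamma$, and abstain when it is smaller. Choose $\gamma\ge1$, and randomize at equality, so that a guess is made with probability $r$. If $\alpha$ is the probability of a correct guess, then
\[
\alpha-\gamma(r-\alpha)=\frac12\int\big(\max(P,Q)-\gamma\min(P,Q)\big)_+=\delta_*(\gamma).
\]
The hypothesis gives $x-\gamma(r-x)<\delta_*(\gamma)$, so $x<\alpha$. Keep only the first $c'$ guesses. By the law of large numbers this discards $o(m)$ guesses in probability, and $C/m\to\alpha$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We remove the canaries one at a time, in the spirit of the sequential argument of \citet{steinke}. The canaries already removed, together with the optimal guesses for them, are absorbed into the noise. Let $\mathcal K$ be the class of functions $F(y)=\exp(\phi(y)-\|y\|^2/2)$ on $\R^d$ with $\phi$ convex and Lipschitz. It contains the Gaussian density. It is closed under translations, finite positive linear combinations and finite maxima. The key fact is that any noise from this class is at least as private as Gaussian noise.

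\begin{lemma}\label{lem:noise}
If $Y$ has a density $F\in\mathcal K$, then $\Pr[Y+g\in E]\le\bar f_{\|g\|}(\Pr[Y\in E])$ for every vector $g$ and measurable set $E$.
\end{lemma}

\begin{proof}
Mollifying $\phi$ preserves convexity and approximates $\phi$ uniformly. So we may assume that $\phi$ is smooth, with bounded first and second derivatives. Let $e=g/\|g\|$ and $S=-\partial_e\log F$. Then $\partial_eS\le1$, and integration by parts gives $\E[S(Y)h(Y)]=\E[\partial_eh(Y)]$ for bounded smooth $h$ with bounded derivative.

We first compare $S(Y)$ with an independent $N$ in convex order, by a standard interpolation (see \citealp{kmp}, for related comparisons). Let $\Psi$ be smooth and convex with $\Psi'$ and $\Psi''$ bounded, and let $S_t=\sqrt t\,S(Y)+\sqrt{1-t}\,N$. Integration by parts in $Y$ and in $N$ gives
\[
\frac d{dt}\E\Psi(S_t)=\tfrac12\E\big[(\partial_eS(Y)-1)\Psi''(S_t)\big]\le0\qquad(0<t<1).
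\]
By uniform approximation, $\E(S(Y)-a)_+\le\E(N-a)_+$ for every real $a$.

Let $p(t)=\Pr[Y+te\in E]$. If $E$ or its complement is Lebesgue null, there is nothing to prove. Otherwise $0<p(t)<1$, and with $a=-\Phi^{-1}(p(t))$,
\[
p'(t)=\E[S(Y)\,\I(Y+te\in E)]\le a\,p(t)+\E(N-a)_+=\varphi\big(\Phi^{-1}(p(t))\big).
\]
Thus $(\Phi^{-1}\circ p)'\le1$. Integrate from $0$ to $\|g\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By continuity it suffices to prove \eqref{eq:tensor} for positive $w$. Let $w(a,v)$ be $w_+$, $w_-$ or $w_\bot$, according as $v$ is correct for $a$, wrong, or $\bot$. Let $F_0$ be the density of $Z$, and define
\[
F_i(y)=\max_{v\in[k]\cup\{\bot\}}\frac1k\sum_{a\in[k]}w(a,v)\,F_{i-1}(y-g_i(a)).
\]
Every $F_i$ lies in $\mathcal K$. By induction, for every $y$ and every vector $v$ of guesses,
\[
k^{-m}\sum_u\prod_iw(u_i,v_i)\;F_0\Big(y-\sum_ig_i(u_i)\Big)\le F_m(y).
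\]
So the left side of \eqref{eq:tensor} is at most $\int F_m$.

Let $Y$ have density $F_{i-1}/\int F_{i-1}$. By Lemma~\ref{lem:noise}, the one-canary mechanism $a\mapsto Y+g_i(a)$ is $f_\mu$-DP. The maximizer in the definition of $F_i$ is an adversary against it. By \eqref{eq:avg} with $m=1$, its probabilities of a correct guess, a wrong guess and an abstention form a vector $r\in\cR$. Since $\int F_i=\langle w,r\rangle\int F_{i-1}$, this proves \eqref{eq:tensor}.

\emph{The tail.} The set $\cR$ contains a positive vector, so $I_*$ is finite. Let $r$ attain it. Put $w_j=x_j/r_j$ when $x_j>0$, and $w_j=0$ otherwise. First-order optimality on the convex set $\cR$ gives $\langle w,r'\rangle\le\langle w,r\rangle=1$ for all $r'\in\cR$. Taking $r'=(0,r_++r_-,r_\bot)$ and using $r_+>0$ shows that $w_-\le w_+$. Extra guesses cannot lower $C$, so assume $C+W=c'$. On the event $C\ge c$, the product in \eqref{eq:tensor} is at least $w_+^cw_-^{c'-c}w_\bot^{m-c'}=e^{mI_*}$. Markov's inequality gives the bound.

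\emph{Optimality.} For $k=2$, let the two values of canary $i$ contribute $\pm\mu e_i/2$. Guess the sign of $y_i$ when $|y_i|>\theta$. The probabilities of a correct and a wrong guess are $r'_\pm=\Phi(\pm\mu/2-\theta)$. Choose $\theta\ge0$ so that $r'_++r'_-=r_++r_-$. Since $r'_+=\bar f_\mu(r'_-)$ and $r_+\le\bar f_\mu(r_-)$, monotonicity gives $r'_+\ge r_+$. Abstain everywhere if more than $c'$ coordinates pass the threshold. The probability of exactly $c'$ guesses, of which at least $c$ are correct, is then at least the probability that $m$ independent draws from $r$ have empirical distribution $x$. There are at most $(m+1)^2$ empirical distributions, so by the method of types \citep[Chapter~11]{cover} this probability is at least $(m+1)^{-2}e^{-m\mathrm{KL}(x\|r)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

Write $g_{i,t}=g_{i,t}(1)$. Give each canary one extra output coordinate, which the updates and the adversary ignore, and use it to make $\|g_{i,t}\|=1/\sigma$. For $\theta=(\theta_1,\dots,\theta_m)\in(\R^T)^m$, let $P(y\mid\theta)$ be the probability density of the process $y_t=\sum_i\theta_{i,t}\,g_{i,t}(y_{<t})+Z_t$. When $y$ and $\theta_{-i}$ are fixed, $P(y\mid\theta)$ is a positive multiple of
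\[
e_x(\theta_i)=\exp\big(\langle x,\theta_i\rangle-\|\theta_i\|^2/(2\sigma^2)\big)
\]
for some $x\in\R^T$. For finitely supported nonnegative measures on $\R^T$, write $\nu\preceq\nu'$ if $\int e_x\,d\nu\le\int e_x\,d\nu'$ for all $x$. Replacing one factor at a time shows that, for each fixed $y$,
\begin{equation}\label{eq:replace}
\nu_i\preceq\nu'_i\ \text{ for all }i\quad\Longrightarrow\quad\int P(y\mid\theta)\prod_id\nu_i(\theta_i)\le\int P(y\mid\theta)\prod_id\nu'_i(\theta_i).
\end{equation}

For $n\ge0$, let $\varrho_n$ be the $T$-fold product of the measure with mass $\binom nj(1-q)^{n-j}q^je^{j(j-1)/(2\sigma^2)}$ at $j\in\{0,\dots,n\}$. Its total mass is $A_n^T$, and the binomial theorem gives
\[
\int e_x\,d\varrho_n=z^n,\qquad z=\prod_t\big(1-q+qe^{x_t-1/(2\sigma^2)}\big).
\]
The measures $\varrho_0$ and $\varrho_1$ are the laws of $(u_iB_{i,t})_t$ given $u_i=0$ and $u_i=1$. With $w=(1+s,1-s\gamma,1)$, put $\nu^v=\frac12(w(0,v)\varrho_0+w(1,v)\varrho_1)$. Then
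\[
\Xi=\int\!\!\int P(y\mid\theta)\prod_id\nu^{v_i(y)}(\theta_i)\,dy .
\]

\begin{proof}[Proof of (a)]
Let $b_n=(n-1)^{n-1}/(n^n\gamma^{n-1})$, the maximum of $(z-\gamma)/z^n$ over $z>0$. For $v\in\{1,\bot\}$,
\[
\int e_x\,d\nu^v\le\tfrac12\big(1+z+s(z-\gamma)_+\big)\le\tfrac12\big(1+z+sb_nz^n\big).
\]
So $\nu^v\preceq\nu'=\frac12(\varrho_0+\varrho_1+sb_n\varrho_n)$. Apply \eqref{eq:replace}. Since $\nu'$ does not depend on $y$, we can integrate over $y$ first. What remains is the $m$th power of the mass of $\nu'$.
\end{proof}

\begin{proof}[Proof of (b)]
Here every $\theta_i$ is a multiple of the all-ones vector, and we identify it with a real number. On such vectors, $e_x$ has the form $F(\theta)=e^{x'\theta-\mu^2\theta^2/2}$. For $\{a,b\}=\{0,1\}$, direct calculation gives
\[
F(a)^{1+\lambda}F(b)^{-\lambda}=e^{\lambda(1+\lambda)\mu^2/2}\,F(a+\lambda(a-b)).
\]
Bernoulli's inequality says that $(1+\lambda)X-\lambda Y\le X^{1+\lambda}Y^{-\lambda}$ for $X,Y>0$. With $X=\frac{1+s}{1+\lambda}F(a)$ and $Y=\frac{s\gamma}\lambda F(b)$, it yields
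\[
(1+s)F(a)+(1-s\gamma)F(b)\le e^\chi F(a+\lambda(a-b))+F(b).
\]
Apply \eqref{eq:replace} with this inequality at each guessed coordinate. This replaces every correctly guessed $u_i$ by $u_i+\lambda(2u_i-1)$, with weight $e^\chi$. Let $\xi_i=\lambda\I(v_i=u_i)$, and let $G_t$ now be the matrix with columns $(2u_i-1)g_{i,t}$. Dividing the shifted density by $P(y\mid u)$, we obtain
\begin{equation}\label{eq:wills}
\Xi\le\E\exp\Big(\chi C+\sum_t\big[\langle G_t\xi,Z_t\rangle-\tfrac12\|G_t\xi\|^2\big]\Big).
\end{equation}
The vector $\xi$ depends on the whole transcript. We bound \eqref{eq:wills} by an adaptive version of the Wills functional inequality \citep{vitale}.

Condition on $u$. Let $U_t(x)=\E(\lambda x+\lambda\sqrt{T-t}\,N/\sigma+\chi)_+$ and $X_0=0\in\R^m$. Recursively define the convex Lipschitz function
\[
\Psi_t(z)=\sum_iU_t\big(X_{t-1,i}+(G_t^\top z)_i\big).
\]
Let $Z'_t$ be the unique minimizer of $\Psi_t(z)+\frac12\|Z_t-z\|^2$, and set $X_t=X_{t-1}+G_t^\top Z'_t$. The columns of $G_t$ have norm $1/\sigma$, so given the past, $\Psi_t(Z_t)$ has mean $\sum_iU_{t-1}(X_{t-1,i})$. Applying \eqref{eq:infconv} conditionally for $t=T,\dots,1$ gives
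\[
\E\exp\Big(\sum_iU_T(X_{T,i})+\tfrac12\sum_t\|Z_t-Z'_t\|^2\Big)\le e^{mU_0(0)} .
\]
It remains to compare this exponent with the one in \eqref{eq:wills}. We have
\begin{gather*}
\langle G_t\xi,Z_t\rangle-\tfrac12\|G_t\xi\|^2\le\langle\xi,G_t^\top Z'_t\rangle+\tfrac12\|Z_t-Z'_t\|^2,\\
\chi C+\langle\xi,X_T\rangle=\sum_{i:\,v_i=u_i}(\lambda X_{T,i}+\chi)\le\sum_iU_T(X_{T,i}).
\end{gather*}
Hence $\Xi\le e^{mU_0(0)}$, and $U_0(0)=\E(\lambda\mu N+\chi)_+$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:mix} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
With probability $\rho$, choose $c'$ coordinates uniformly and report their bits, each correctly with probability $c/c'$, independently. All other reports are $\bot$. The adversary repeats the reports. A binomial variable with integer mean has that mean as a median \citep{js}, so $\Pr[C\ge c]\ge\rho/2$.

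Given $u_{-i}$ and the $i$th report, the law of the other reports does not depend on $u_i$. The $i$th report is correct with probability $\alpha=\rho c/m$ and wrong with probability $\beta=\rho(c'-c)/m\le\alpha$. The optimal power curve for testing $u_i$ is therefore the polygon through $(0,0)$, $(\beta,\alpha)$, $(1-\alpha,1-\beta)$ and $(1,1)$. Its vertices lie on or below $\bar f$ by the hypothesis and symmetry. By concavity, so does the polygon.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The mechanism searches a random list for a word close to $u$. It queries the gap between the best and second-best candidates, a device from stability-based private selection \citep{ts}. With constant probability the initial gap is a large constant. Each round then removes enough competitors to double the gap, so the next round needs half the privacy budget.

Let $c=\lceil xm\rceil$, $L=\log\frac2{1-x}>1$ and $\Pi(j)=\Pr[\mathrm{Bin}(m,\frac12)\ge j]$. Comparing adjacent binomial coefficients gives $\Pi(j-1)/\Pi(j)\le\frac{m+1}{m-j+1}\le e^L$ for $1\le j\le c$. Hence
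\begin{equation}\label{eq:ratio}
\Pi(c-l)\le e^{Ll}\,\Pi(c)\qquad\text{for all integers }l\ge0 .
\end{equation}
Fix an integer $K\ge\max(4,128L/\mu^2)$, and put
\[
K_t=2^tK,\qquad n_t=\lceil e^{3LK_t}\rceil,\qquad\sigma_t^2=2^{t+3}/\mu^2 .
\]
Let $T$ be the least integer with $K_T>m$. Since $x>\frac12$, for large $m$ we can choose an integer $n$ with $\frac1{16}\le n\,\Pi(c-K)\le\frac18$.

\emph{The mechanism.} Using public coins, draw $n$ independent uniform words in $\{0,1\}^m$. Give each word an independent uniform label in $[n_t]$ for each round $t=0,\dots,T-1$. The score of a word is its number of agreements with $u$. Initially all words are alive. In round $t$, let $M_a$ be the largest score of a living word with label $a$, or $-K_T$ if there is none. Release the vector with coordinates
\[
Q_a=\Big(M_a-\max_{b\ne a}M_b\Big)_+,\qquad a\in[n_t],
\]
plus $\cN(0,\sigma_t^2I)$ noise. Keep the words whose label has the largest noisy coordinate. The adversary outputs a surviving word, if there is one.

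\emph{Privacy.} The living words are determined by the public coins and the earlier outputs. Changing one bit of $u$ changes each $M_a$ by at most $1$, and each $Q_a$ by at most $2$. At most one coordinate of $Q$ is nonzero. If that coordinate is $a$ for $u$ and $b\ne a$ for a neighbor $u'$, then
\[
Q_a(u)+Q_b(u')\le(M_a-M_b)(u)+(M_b-M_a)(u')\le2 .
\]
So $Q$ has $\ell_2$ sensitivity at most $2$, and round $t$ is $f_{2/\sigma_t}$-DP. Squared parameters add under adaptive composition \citep{dong}, and $\sum_t4/\sigma_t^2\le\mu^2$.

\emph{Success.} The scores are independent $\mathrm{Bin}(m,\frac12)$ variables. Fix one word $z$, and condition on its score being at least $c$. For $0\le t\le T$, let $E_t$ be the event that another word has score at least $c-K_t$ and shares the labels of $z$ in all rounds before $t$. Then $\Pr[E_0]\le\frac18$. For $t\ge1$, \eqref{eq:ratio} gives
\[
\Pr[E_t]\le\frac{n\,\Pi(c-K_t)}{n_{t-1}}\le\tfrac18e^{LK_t-3LK_t/2}.
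\]
These probabilities sum to less than $\frac14$.

Fix scores and labels for which no $E_t$ occurs. If $z$ is alive in round $t$, its label has $Q_a\ge K_t$, and all other coordinates of $Q$ vanish. It is then removed with probability at most
\[
n_t\exp\Big(-\frac{K_t^2}{4\sigma_t^2}\Big)=n_t\exp\Big(-\frac{K_tK\mu^2}{32}\Big)\le2e^{-LK_t}.
\]
These bounds also sum to less than $\frac14$. Since $K_T>m$ and $E_T$ fails, no other word shares all the labels of $z$. So with conditional probability at least $\frac12$, the word $z$ is the only survivor. For different positions in the list these events are disjoint. By \eqref{eq:ratio},
\[
\Pr[C\ge c]\ge\tfrac12\,n\,\Pi(c)\ge\tfrac1{32}e^{-LK},
\]
which does not depend on $m$.
\end{proof}

\end{document}
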